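# Large deviations of the $k$-th eigenvalue of bounded Wigner matrices between the edge and the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for $N\times N$ real Wigner matrices with any bounded entry law, the probability of finding at least $k$ eigenvalues beyond a point $x$ outside the semicircle is $\exp[-kNJ(x)+o(kN)]$ whenever $\sqrt N\ll k\ll N$. We give a variational formula for $J$. In the whole range $1\ll k\ll N$ we obtain: (i) the Gaussian rate for $x$ near the edge, and for all $x$ precisely when the entries are sharp sub-Gaussian; (ii) otherwise, an explicit non-Gaussian rate, accurate to $O(x^{-2})$ as $x\to\infty$ and exact at large $x$ for Erdős–Rényi graphs of fixed density; (iii) for a class of skewed laws and large $x$, a cost per eigenvalue strictly below the cost of a single extreme eigenvalue.

## 1. Introduction

Random matrices are a natural setting in which to ask how much the order statistics of strongly correlated variables remember about the underlying model. For rare fluctuations the answer is best understood in the Gaussian ensembles, whose eigenvalues form a Coulomb fluid. Moving one eigenvalue out of the spectrum has a cost of order $N$ [2], while moving a positive fraction has a cost of order $N^2$ [3, 4]. Pérez Castillo [1] joined the two scales. He computed the rate function $\Psi(c,x)$ of the fraction $c$ of eigenvalues beyond $x$, and found that outside the spectrum its slope at $c=0$ is the rate function of the extreme eigenvalue. Thus $k$ outliers cost $k$ times as much as one.

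For other entry laws there is no Coulomb fluid. Guionnet and Husson [5] proved that the largest eigenvalue keeps the Gaussian rate when the entries are sharp sub-Gaussian, and Husson and Ko [6] extended this to a growing number of eigenvalues. Without sharpness, Augeri, Guionnet and Husson [7] and Cook, Ducatez and Guionnet [8] showed that the rate of the largest eigenvalue is not universal, because its eigenvector can localise. To our knowledge, the case of many outliers without sharpness has remained open. It includes the graphs $G(N,p)$ for every fixed $p\neq1/2$.

In this work we solve it for all bounded laws in the range $\sqrt N\ll k\ll N$, and so find what replaces the slope computed in [1]. The main difficulty is that so many eigenvectors can be individually localised and still cover all coordinates evenly. We show that the non-Gaussian part of their span has negligible entropy, apart from $O(k)$ exceptional rows. We then use codes over finite fields to show that any such part can be produced at the smallest price allowed by the Chernoff bound.

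Mixing low-rank tilts is the method of [5], and choosing the tilt after classifying the eigenvectors is an idea of [8]. Tilting a small block at the least sub-Gaussian point of the law comes from [7]. We also use Gaussian width as a measure of complexity [9] and the energy increment of [10].

The paper is organised as follows. Section 2 contains the definitions and results, and Section 3 an estimate on tilts. Sections 4 and 5 give the two bounds on the probability. In Section 6 we evaluate the rate function, and in Section 7 we compare it with that of the extreme eigenvalue. Section 8 lists open questions. Two combinatorial lemmas are proved in the appendices.

## 2. Model definitions and results

Let $\mu$ be a law of bounded support, mean $0$ and variance $1$. Let $X$ be the symmetric $N\times N$ matrix with zero diagonal and entries $X_{ij}=\xi_{ij}/\sqrt N$, where the $\xi_{ij}$, $i<j$, are independent with law $\mu$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$. The shifted index number $\mathcal N_x=\#\{i:\lambda_i\ge x\}$ is at least $k$ exactly when $\lambda_k\geq x$. Put
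$$\Lambda(t)=\log\mathbb E e^{t\xi},\qquad K=\sup_{t\ne0}\frac{2\Lambda(t)}{t^2}\ge1 .$$
The law is *sharp sub-Gaussian* if $K=1$. If $K>1$, the supremum is attained at some $t_*\neq0$, and $\Lambda'(t_*)=Kt_*$.

Fix $x>2$ and define $\gamma\in(0,1)$ by $x=\gamma+1/\gamma$. The semicircle law $\sigma$ on $[-2,2]$ satisfies
$$\int\frac{d\sigma(\lambda)}{x-\lambda}=\gamma,\qquad\int\frac{\lambda\,d\sigma(\lambda)}{x-\lambda}=\gamma^2,\qquad\int\log(x-\lambda)\,d\sigma(\lambda)=\frac{\gamma^2}2-\log\gamma.\tag{1}$$
For real $a$, let $\hat a$ be the nearest point of $[\gamma,1/\gamma]$, and set
$$I_x(a)=\frac12\int_{\hat a}^{1/\gamma}\Big(x-u-\frac1u\Big)du=\frac{(x-\hat a)^2-\gamma^2}{4}+\frac12\log(\hat a\gamma).\tag{2}$$
This is the cost of an outlier beyond $x$ in a Gaussian matrix with a spike $a$ [11]. In particular $I(x)=I_x(0)$ is the Gaussian rate, written $\Psi_-(-x/\sqrt2)$ in [1].

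We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $L^2_0$ for centred square-integrable functions.

**Definition.** A *configuration* consists of integers $r\ge1$ and $s\ge0$, a finite probability space $\Omega$, a symmetric operator $A$ on $L_0^2(\Omega)$, and laws $\nu_\omega$ on $\mathbb R^s$ indexed by $\omega\in\Omega$. Draw $\omega$, and then $\zeta$ from $\nu_\omega$. On $L^2_0(\omega,\zeta)$, with $A$ extended by zero, put
$$D=A+F,\qquad F=\frac1x\sum_{h=1}^s\bar\zeta_h\otimes\bar\zeta_h,\qquad\bar\zeta=\zeta-\mathbb E\zeta .$$
Let $a_1\ge a_2\ge\cdots$ be the positive eigenvalues of $D$, followed by zeros. Let $\mathcal E=\mathbb E_\omega\,\mathrm{KL}(\nu_\omega\|\mu^{\otimes s})$ be the mean relative entropy. The rate function is the infimum over configurations
$$J(x)=\inf\frac1r\Big[\mathcal E+\frac{\|A\|_2^2}{4(K-1)}+\sum_{i=1}^rI_x(a_i)\Big].\tag{3}$$
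If $K=1$, we require $A=0$ and omit the middle term.

Here $\zeta$ describes $s$ rows with atypical entries, which we call *hubs*, and $A$ describes a deterministic shift of the matrix. Without hubs the infimum is
$$J_K(x)=\min_{a\ge0}\Big[\frac{a^2}{4(K-1)}+I_x(a)\Big],\qquad J_1=I,$$
so that $J\le J_K\le I$.

**Theorem 1.** *Let $x>2$, $k\to\infty$ and $k=o(N)$. Put $\mathcal R_N=-(kN)^{-1}\log\mathbb P(\lambda_k\ge x)$. Then*
$$J(x)\le\liminf \mathcal R_N\le\limsup \mathcal R_N\le J_K(x).$$
*If moreover $k/\sqrt N\to\infty$, then $\mathcal R_N\to J(x)$. The same holds with $x+o(1)$ in the event.*

By a diagonal argument, the lower and upper limits of $-N^{-2}\log\mathbb P(\mathcal N_x\ge cN)$ both equal $cJ(x)+o(c)$ as $c\to0$. Formula (3) is unchanged when $\mu$ is reflected. Hence the two ends of the spectrum have the same rate $J$, even for skewed laws.

**Theorem 2.**

(a) *There is $x_0(\mu)>2$ such that $J=I$ on $(2,x_0]$. One has $J=I$ on $(2,\infty)$ if and only if $K=1$.*

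(b) *If $K>1$, then as $x\to\infty$ both $J(x)$ and $J_K(x)$ equal*
$$\frac{x^2}{4K}+\frac12\log\Big(1-\frac1K\Big)+O(x^{-2}).$$

(c) *Suppose that $K>1$ and that, for some constant $C$ and all $t$,*
$$\Lambda''(t)\le1+C\big(Kt^2/2-\Lambda(t)\big)^{1/2}.\tag{4}$$
*Then, for all sufficiently large $x$,*
$$J(x)=J_K(x)=\frac{a_*^2}{4(K-1)}+I_x(a_*),\qquad a_*=\frac{K-1}{2K}\Big(x+\sqrt{x^2-\tfrac{4K}{K-1}}\Big).\tag{5}$$
*This applies to every standardised Bernoulli$(p)$ law with $p\ne1/2$, for which $K=\frac{1-2p}{2p(1-p)\log((1-p)/p)}$.*

Wherever $J=J_K$, Theorem 1 gives the limit throughout $1\ll k\ll N$. By interlacing, these results apply to the $k$-th largest and $k$-th smallest adjacency eigenvalues of $G(N,p)$, divided by $\sqrt{p(1-p)N}$.

**Theorem 3.** *Suppose that $K>1$ and that $\Lambda(t)\le t^2/2$ for $t\ge0$. Then, for all sufficiently large $x$,*
$$\liminf_{N\to\infty}-\frac1N\log\mathbb P(\lambda_1\ge x)\ge\frac{x^2}{2(K+1)}-C_\mu x>J_K(x).$$

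For such laws the outliers help one another, and the Gaussian identity between the slope and the extreme rate fails. An example is the lower end of the spectrum of the centred adjacency matrix of $G(N,p)$ with $p<1/2$.

## 3. Tilting the entries

In Sections 3–5, constants $C$ may depend on $\mu$, $x$ and a fixed configuration, but not on the small parameter $\varepsilon$. The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on $\varepsilon$. For nets, Sudakov's inequality, Talagrand's convex concentration and the Hanson–Wright bound, see [12].

For symmetric $\Theta$, let $\langle\Theta,X\rangle=\operatorname{Tr}\Theta X$ and
$$\mathcal L(\Theta)=\frac1N\sum_{i<j}\Lambda(\sqrt N\Theta_{ij}),\qquad\ell_\Theta(X)=\exp\Big(N\big[\tfrac12\langle\Theta,X\rangle-\mathcal L(\Theta)\big]\Big).$$
Then $\ell_\Theta$ is the density of a law $\mathbb P_\Theta$ with independent entries. Its mean $\mathcal M(\Theta)$ has off-diagonal entries $\Lambda'(\sqrt N\Theta_{ij})/\sqrt N$. Since $\mathcal L(\Theta)\le K\|\Theta\|_2^2/4$,
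$$\mathbb P(\langle\Theta,X\rangle\ge y)\le\exp\big(-Ny^2/(4K\|\Theta\|_2^2)\big),\qquad y>0.\tag{6}$$

Let $d_\eta(L)$ be the Hilbert–Schmidt distance from $L$ to the set of matrices with entries bounded by $\eta/\sqrt N$. Note that
$$d_{\eta+\eta'}(L+L')\le d_\eta(L)+d_{\eta'}(L'),\qquad d_\eta(L)^2\le N\eta^{-2}\sum_{i,j}L_{ij}^4.\tag{7}$$
A tilt for which this distance is small acts as it would on a Gaussian matrix.

**Lemma 1.** *For symmetric $L,\Theta$, put $u=1+\|L\|_2+\|\Theta\|_2$ and $\Delta=\eta u+d_\eta(L)$. Then*
$$\big|\mathcal L(\Theta+L)-\mathcal L(\Theta)-\tfrac12\langle L,\Theta\rangle-\tfrac14\|L\|_2^2\big|\le Cu\Delta,\qquad\|\mathcal M(\Theta+L)-\mathcal M(\Theta)-L\|_2\le C\Delta .$$

*Proof.* Both $\Lambda''$ and $\Lambda'''$ are bounded, and $\Lambda''(0)=1$. Clipping the entries of $L$ at $\eta/\sqrt N$ changes the two expressions by at most $Cud_\eta(L)$ and $Cd_\eta(L)$. The clipped diagonal has norm at most $\eta$. Off the diagonal, use Taylor's formula for $|t|\le\eta$:
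$$|\Lambda(v+t)-\Lambda(v)-vt-t^2/2|\le C\eta(v^2+t^2),\qquad|\Lambda'(v+t)-\Lambda'(v)-t|\le C\eta(|v|+|t|).\qquad\square$$

## 4. Upper bound on the probability

We first treat eigenspaces without hubs, then remove the hubs, and finally average over them. Fix $M$ with $M^2/(16K)\ge I(x)+6$.

### 4.1. Eigenspaces without hubs

Let $\mathcal V_\delta$ be the set of $N\times k$ matrices of operator norm at most $1$ whose rows have length at most $\delta$. The following lemma is proved in Appendix A.

**Lemma 2.** *For $\varepsilon\in(0,1)$ there is $\delta\in(0,\varepsilon^2]$ with the following property. If $k=o(N)$ and $N$ is large, there is a family $\mathcal S$ of at most $e^{\varepsilon kN}$ orthogonal projections of rank $O(k)$ such that, for each $V\in\mathcal V_\delta$, some $P\in\mathcal S$ satisfies*
$$d_{3\varepsilon}(T-PTP)\le4\varepsilon\sqrt k\qquad\text{for all }T=V\Theta V^{\mathsf T}\text{ with }\Theta=\Theta^{\mathsf T},\ \|\Theta\|\le1 .$$

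**Proposition 3.** *With this $\delta$, there is a family $\mathcal A$ of at most $e^{2\varepsilon kN}$ symmetric matrices, of rank and trace norm $O(k)$, with the following property. Uniformly over deterministic $F\ge0$ of rank and trace $O(k)$, the probability that some $V\in\mathcal V_\delta$ satisfies*
$$V^{\mathsf T}V=1,\qquad\operatorname{Tr}\big(V^{\mathsf T}(X+F-x)V\big)_-\le\varepsilon k\tag{8}$$
*is, for large $N$, at most*
$$e^{-I(x)kN}+\sum_{A\in\mathcal A}\exp\Big(-N\Big[\frac{\|A\|_2^2}{4(K-1)}+\sum_{i\le k}I_x(\lambda_i(A+F))-C\varepsilon k\Big]\Big).$$

*Proof.* By (6) and a $\frac12$-net of size $e^{O(k^2)}$, we may assume that $\|PXP\|_2\le M\sqrt k$ for all $P\in\mathcal S$. The spectral measure of $X$ concentrates at speed $N^2$ [13], so we may also assume that it is within $o(1)$ of $\sigma$. The discarded events have total probability at most $e^{-I(x)kN}$.

Divide the remaining event into pieces, according to the projection $P$ given by Lemma 2 and a net point $A_0=PA_0P$ with
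$$\|A_0\|_2\le M\sqrt k,\qquad\|PXP-A_0\|_2\le\varepsilon\sqrt k .$$
There are at most $e^{\varepsilon kN+O(k^2)}$ pieces. The matrices $A=(1-1/K)A_0$, counted with repetition, form $\mathcal A$. Fix a piece, put $D=A+F$, and let $a_1\geq a_2\geq\cdots$ and $e_1,e_2,\dots$ be its eigenvalues and eigenvectors.

*A test function.* For an $N\times k$ matrix $Z$, put $T=ZZ^{\mathsf T}$ and $L=T-PTP$. Let $D_i=\min(D,\hat a_i)$, in the sense of functional calculus. Under a law $\pi$, let the columns $z_i$ be independent centred Gaussian vectors with covariances $N^{-1}(\hat a_i+\varepsilon-D_i)^{-1}$. The function
$$\mathcal Z(X)=\int\ell_{L+A_0/K}(X)\,\pi(dZ)$$
has mean one. By Markov's inequality, it suffices to bound it from below on the piece.

Fix $X$ in the piece, together with its $V$. Choose an orthonormal basis of the range of $V$ with $v_i\perp e_1,\dots,e_{i-1}$, selecting $v_k$ first, then $v_{k-1}$, and so on. Put $Q_i=x-\hat a_i$ and $\rho_i=Q_i-\gamma\ge0$. If $\rho_i>0$, then $a_i\le\hat a_i$, and hence $D_iv_i=Dv_i$.

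Let $R=f(X)$, where $f(\lambda)=1/(x-\lambda)$ on $[-2,2]$, extended continuously by constants. Let $\pi'$ be the law of
$$z_i=\sqrt{\rho_i}\,v_i+y_i ,$$
where the $y_i$ are independent centred Gaussian vectors of covariance $R/N$. Jensen's inequality gives
$$\log\mathcal Z(X)\ge\mathbb E'\log\ell_{L+A_0/K}(X)-\mathrm{KL}(\pi'\|\pi).\tag{9}$$

*The entries of $L$.* We claim that $\mathbb E'd_{C\varepsilon}(L)^2\le C\varepsilon^2k$. Lemma 2 handles the term $\sum\rho_iv_iv_i^{\mathsf T}$ of $T$. The remaining terms are treated as follows.

- The fourth moments of the entries of $\sum\sqrt{\rho_i}\,v_iy_i^{\mathsf T}$ sum to at most $C\delta^2k/N$.
- The mean of $\sum y_iy_i^{\mathsf T}$ has squared norm $O(k^2/N)$, and its centred entries have fourth moments $O(k^2/N^4)$.
- The compressions of both terms by $P$ have expected squared norm $o(k)$.

The claim now follows from (7).

*The two terms in (9).* Apply Lemma 1, using $\langle L,A_0\rangle=0$ and $PXP\approx A_0$. Up to an error of mean at most $C\varepsilon k$,
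$$\begin{aligned}\frac1N\log\ell_{L+A_0/K}(X)&\ge\tfrac12\langle T,X\rangle-\tfrac12\langle T,A_0\rangle+\frac{\|A_0\|_2^2}{4K}-\tfrac14\|L\|_2^2\\&=\tfrac12\langle T,X-A\rangle-\tfrac14\|T\|_2^2+\frac{\|A\|_2^2}{4(K-1)}+\tfrac14\|PTP-A_0/K\|_2^2 .\end{aligned}$$
We drop the last term. The entries of $Z^{\mathsf T}Z$ have variance $O(1/N)$, so (1) gives
$$\mathbb E'\|T\|_2^2=\sum_i Q_i^2+o(k),\qquad\mathbb E'\langle T,X-A\rangle=\sum_i\rho_iv_i^{\mathsf T}(X-A)v_i+k\gamma^2+o(k).$$
Since $D_i$ has rank and trace norm $o(N)$, the formula for Gaussian relative entropy gives
$$\frac1N\mathrm{KL}(\pi'\|\pi)\le\frac12\sum_i\Big[\hat a_iQ_i-\rho_iv_i^{\mathsf T}Dv_i-1-\log(\hat a_i\gamma)+\frac{\gamma^2}2\Big]+C\varepsilon k .$$

Now $X-A+D=X+F$, so by (8) the terms containing $v_i$ add up to at least $\frac x2\sum\rho_i-C\varepsilon k$. Using $x\gamma=1+\gamma^2$, column $i$ contributes
$$\frac{x\rho_i}2+\frac{\gamma^2}4-\frac{Q_i^2}4-\frac{\hat a_iQ_i}2+\frac12+\frac12\log(\hat a_i\gamma)=I_x(a_i).$$
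This is the required lower bound on $\mathcal Z$. $\square$

### 4.2. Removing the hubs

Apply (6) to $\operatorname{Tr}U^{\mathsf T}XU'$, where $U,U'$ run over a $\frac14$-net of the $N\times k$ contractions. Outside an event of probability at most $e^{-I(x)kN}$, the $k$ largest singular values of $X$ then sum to at most $Mk$.

Suppose that this holds and that $\lambda_k\ge x-o(1)$. Let $U$ have the top $k$ eigenvectors as columns. Put $c=\varepsilon/(2M)$, and let $H$ index the rows of $U$ that are longer than $c\delta$. Then $s=|H|=O(k)$, so there are $e^{o(kN)}$ choices of $H$. Since the entries are bounded,
$$\|X_{HH}\|_2^2\le Cs^2/N=o(k).\tag{10}$$

Let $U_0$ be $U$ with its rows in $H$ set to zero, and suppose that it has $j$ singular values below $c$. Take the trace of $U^{\mathsf T}XU$ over the corresponding directions. By (10) and the bound on the singular values of $X$, we get $xj\le2cMk+o(k)$.

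Hence, with $k'=\lceil(1-\varepsilon)k\rceil$, there is a $k\times k'$ matrix $S$ with $\|S\|\le1/c$ such that $V=U_0S$ has orthonormal columns. The rows of $V$ have length at most $\delta$.

Let $B$ consist of the columns of $X$ indexed by $H$. If $v$ vanishes on $H$ and $u\in\mathbb R^H$, then $2v^{\mathsf T}Bu-x|u|^2\le|B^{\mathsf T}v|^2/x$. Therefore
$$V^{\mathsf T}(X+BB^{\mathsf T}/x-x)V\ge(US)^{\mathsf T}(X-X_{HH}-x)US .$$
By (10), the negative part of the left side has trace $o(k)$.

Fix $H$. Since $V$ vanishes on $H$, we may resample the entries of $X$ that meet $H$, and independently the rows of $B$ in $H$, without changing the left side. After this, $X$ is a Wigner matrix independent of $B$, and $\sqrt NB$ has independent entries of law $\mu$. Proposition 3 applies conditionally on $B$, with $k'$ and $F=BB^{\mathsf T}/x$.

### 4.3. Averaging over the hubs

Fix $A\in\mathcal A$. Write $A+BB^{\mathsf T}/x=Y\Sigma Y^{\mathsf T}$, where $\Sigma$ is diagonal with entries $\pm1$, and $Y$ consists of scaled eigenvectors of $A$ followed by $B/\sqrt x$. The nonzero eigenvalues are those of $\Gamma^{1/2}\Sigma\Gamma^{1/2}$, where $\Gamma=Y^{\mathsf T}Y$ has size and trace $O(k)$.

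Cover the possible $\Gamma$ by $e^{O(k^2)}$ trace-norm balls of radius $\varepsilon'k$. The Powers–Størmer inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_2^2\le\|\Gamma-\Gamma'\|_1$ and Lidskii's inequality show that, for small $\varepsilon'$, the sum $\sum_{i\le k'}I_x(\lambda_i)$ varies by at most $\varepsilon k$ on each ball.

Condition on a ball $\mathcal B$, and let $\nu_j$ be the conditional law of row $j$ of $\sqrt NB$. Superadditivity of relative entropy gives
$$-\log\mathbb P(\Gamma\in\mathcal B)\ge\sum_j\mathrm{KL}(\nu_j\|\mu^{\otimes s}).$$
Take $\Omega=\{1,\dots,N\}$ with the uniform law, the laws $\nu_j$, and the operator $A$. Before centring, the Gram matrix of this configuration is $\mathbb E[\Gamma\mid\mathcal B]$, which lies in $\mathcal B$.

Centring is a compression of codimension one. It does not increase $\|A\|_2$, and it shifts the eigenvalues by at most one index. Thus (3), with $r=k'-1$, gives
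$$\mathbb E\exp\Big(-N\Big[\frac{\|A\|_2^2}{4(K-1)}+\sum_{i\le k'}I_x(\lambda_i(A+F))\Big]\Big)\le e^{-N(k'-1)J(x)+2\varepsilon kN}.$$
Summing over $A$ and $H$ and letting $\varepsilon\to0$ proves $\liminf\mathcal R_N\ge J(x)$.

## 5. Lower bound on the probability

Fix a configuration of finite cost, and assume that either $k/\sqrt N\to\infty$ or $s=0$. We show that $\limsup\mathcal R_N$ is at most its value in (3). When $K=1$, Theorem 2(a), whose proof is independent of this section, allows us to take $s=0$ and $A=0$.

### 5.1. One copy of the configuration

Adjoin independent standard Gaussian variables $g_1,\dots,g_r$. Let $\mathcal H$ be the span of $L_0^2(\Omega)$, the $\bar\zeta_h$ and the $g_i$. Let $P$ now denote the projection onto $L_0^2(\Omega)$. With $e_i$ the eigenvectors of $D$, put
$$w_i^2=x-\hat a_i-1/\hat a_i,\qquad z_i=w_ie_i+\hat a_i^{-1/2}g_i,\qquad T=\sum_{i\le r}z_i\otimes z_i .$$
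The $z_i$ are orthogonal, with squared norms $Q_i=x-\hat a_i$, and $w_i=0$ unless $\gamma<a_i<1/\gamma$. Let $D'$ be the sum of $a_ie_i\otimes e_i$ over the $i\le r$ with $w_i\ne0$.

For these indices, $D+T$ has trace $x$ and determinant $1$ on the span of $e_i$ and $g_i$, so its eigenvalues there are $\gamma^{\pm1}$. For the other indices, $g_i$ or $e_i$ has eigenvalue at least $1/\gamma$. Hence
$$\lambda_r(D+T)\ge1/\gamma,\qquad\lambda_1(D'+T)\le1/\gamma.\tag{11}$$
Split $A+T=A_0+L$, where $A_0=A+PTP$ and $L=T-PTP$.

### 5.2. Many copies

We identify operators with their kernels. A *replication* of $\Omega$ consists of a finite probability space with measure-preserving maps $\omega_1,\dots,\omega_m$ to $\Omega$, called labels, and a subspace $U\subset\mathbb R^m$ of dimension $m'$, such that
$$\iota:\ f\otimes u\mapsto\sum_cu_c\,f\circ\omega_c$$
is an isometry on $L_0^2(\Omega)\otimes U$. We write $\tilde A=\iota(A\otimes1)\iota^*$. Replications can be composed, and independent ones can be joined. The next lemma is proved in Appendix B.

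**Lemma 4.** *Let $A_0\ne0$ be symmetric on $L_0^2(\Omega)$, and let $\varepsilon\in(0,1)$. For every real $\tau$ of sufficiently large modulus, there are a replication with $m=O(|\tau|)$ and $m'\ge(1-\varepsilon)m$, and a symmetric set $E$, such that $\|\tilde A_0-\tau1_E\|_2\le\varepsilon\|\tilde A_0\|_2$.*

Put $\tau=Kt_*\sqrt N$. We form a *block* as follows.

- If $k\gg\sqrt N$, apply the lemma with this $\tau$.
- Otherwise $s=0$. Apply the lemma with a fixed $\tau_0$ of the same sign, and multiply all functions by $\chi/\sqrt\rho$, where $\chi$ is an independent Bernoulli variable of mean $\rho=\tau_0/\tau$. This is an isometry, and it replaces $\tau_0$ by $\tau$.
- If $A_0=0$, use instead a single copy of $\Omega$, with $E$ empty and $\tau=0$.

In each case a block has $o(k)$ copies. Join independent blocks until the totals satisfy $k_1:=rm'=(1+\sqrt\varepsilon)k+o(k)$. The block kernels are independent and centred, and their sets have total probability $O(k/N)$. The errors therefore have total variance at most $C\varepsilon^2k$, while their mean and the overlaps of the sets contribute $O(k^2/N)$. With $E$ the union of the sets,
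$$\|\tilde A_0-\tau1_E\|_2\le C\varepsilon\sqrt k.\tag{12}$$

Given the labels, attach to each copy $c$ an independent vector $\zeta^{(c)}$ of law $\nu_{\omega_c}$ and independent Gaussians $g^{(c)}$. Call the whole collection a *mark*. The isometry $\iota$ extends to $\mathcal H\otimes U$, because conditionally centred functions of different copies are orthogonal.

Let $\varphi$ be the vector of images of an orthonormal basis. Then $|\varphi|^2$ is at most a sum of $O(k)$ squared Gaussians, plus either $O(k)$ or, for the second kind of block, $O(\sqrt N)$ times a binomial variable of mean $O(k/\sqrt N)$. Thus, for $N$ independent marks,
$$\mathbb E|\varphi|^4=o(kN),\qquad\max_{j\le N}|\varphi(j)|^2=o(N)\ \text{ in probability}.\tag{13}$$

Moreover $L=L(1-P)+(1-P)LP$. Given one mark and the labels of the other, each of the two corresponding kernels is a sum of independent centred sub-Gaussian terms, with coefficient vector of length at most $C|\varphi|$. Hence, for two independent marks,
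$$\mathbb E\tilde L^4\le C\,\mathbb E|\varphi|^4=o(kN).\tag{14}$$

### 5.3. The tilted matrix

Reserve $sm=O(k)$ indices as hubs. The number of remaining indices is $N(1-o(1))$. After a rescaling by $1+o(1)$, we call this number $N$ and the corresponding block $X$. Give each remaining index $j$ an independent mark, and use the $\zeta^{(c)}(j)/\sqrt N$ as its entries in the block $B$ that joins it to the hubs.

Let $\Phi$ have rows $\varphi(j)/\sqrt N$, and let $\Phi_0$ be its isometric polar factor. For an operator $S$ on $\mathcal H$, write
$$[S]=\Phi(S\otimes1)\Phi^{\mathsf T},\qquad S^\circ=\Phi_0(S\otimes1)\Phi_0^{\mathsf T}.$$
Our tilt is $\Theta=[L]+[A_0]/K$. For suitable deterministic error terms, the following hold together with probability at least $1/2$.

1. $\|\Phi^{\mathsf T}\Phi-1\|_2^2=o(k)$. Its mean is at most $\mathbb E|\varphi|^4/N$.
2. $d_\eta([L])=o(\sqrt k)$ for some $\eta\to0$, by (7), (13) and (14).
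3. $\|[A_0]-N^{-1}\tau1_E\|_2\le C\varepsilon\sqrt k$, by (12) and (13). Here $1_E$ is evaluated on pairs of marks and has zero diagonal.
4. $\max_iN^{-1}\sum_j\min(\sqrt N|\Theta_{ij}|,1)=o(1)$. Given mark $i$, the terms with $j\neq i$ are independent with mean at most $C|\varphi(i)|/\sqrt N$, so Hoeffding's inequality applies.
5. The log-likelihood ratio of $B$ given the labels is at most $Nm\mathcal E+o(kN)$, by the $L^1$ law of large numbers for each copy.

Call such marks *good*. Property 1 gives $\|[S]-S^\circ\|_2=o(\sqrt k)$, since $(\sqrt u-1)^2\le|u-1|$. It also shows that traces and inner products of the matrices $[S]$ are $m'$ times their values on $\mathcal H$, up to $o(k)$.

With probability at least $1/4$, the labels and $B$ are such that the Gaussian part $Y$ of the marks is good with conditional probability at least $1/4$. Fix such labels and $B$. Let $\mathbb Q$ be the average of $\mathbb P_\Theta$ over good $Y$.

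For good $Y$, Lemma 1 and $\Lambda'(t_*)=Kt_*$ give $\|\mathcal M(\Theta)-[A+T]\|_2\le C\varepsilon\sqrt k$. Couple $X$ entrywise to an untilted Wigner matrix $W$, independent of $Y$, so that entry $ij$ differs with probability at most $C\min(\sqrt N|\Theta_{ij}|,1)$.

Latała's theorem [14] bounds the expected norm of a matrix with independent centred entries $b_{ij}$ by
$$C\Big[\max_i\Big(\sum_j\mathbb Eb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb Eb_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb Eb_{ij}^4\Big)^{1/4}\Big].$$
Apply it to the upper triangle of $X-\mathcal M(\Theta)-W$. By property 4, with probability tending to one,
$$X=W+A^\circ+T^\circ+R_1+R_2,\qquad\|R_1\|=o(1),\quad\|R_2\|_2\le C\varepsilon\sqrt k.\tag{15}$$

We next locate the outliers. For $y>2$,
$$\|\Phi_0^{\mathsf T}(y-W)^{-1}\Phi_0-\gamma(y)\|\to0\quad\text{in probability}.$$
Indeed, $\|W\|\to2$, and $u^{\mathsf T}(y-W)^{-1}u\to\gamma(y)$ in probability, uniformly over deterministic unit vectors [15]. This function of $W$ is convex and Lipschitz on $\{\|W\|\le1+y/2\}$. A convex Lipschitz extension therefore concentrates at speed $N$, and a net of size $e^{O(k)}$ proves the claim.

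The eigenvalues of $W+S^\circ$ above $y$ are counted by those of $(y-W)^{-1/2}S^\circ(y-W)^{-1/2}$ above $1$. So (11) yields
$$\lambda_{k_1}(W+D^\circ+T^\circ)\ge x-o(1),\qquad\lambda_1(X^\sharp)\le x+o(1),\quad X^\sharp:=W+D'^\circ+T^\circ.\tag{16}$$

Up to a matrix of rank two, which comes from centring, $BB^{\mathsf T}/x\ge[F]$. A matrix of Hilbert–Schmidt norm $C\varepsilon\sqrt k$ has at most $C^2\varepsilon k$ eigenvalues of modulus above $\sqrt\varepsilon$. Thus $X+BB^{\mathsf T}/x$ has at least $k_1-C\varepsilon k$ eigenvalues above $x-2\sqrt\varepsilon$.

Extend each vector $v$ in their span by the hub coordinates $B^{\mathsf T}v/x$, and use (10) for the block between hubs. For small $\varepsilon$, the full matrix then satisfies
$$\lambda_k\ge x-3\sqrt\varepsilon.\tag{17}$$

### 5.4. The cost of the tilt

We bound $d\mathbb Q/d\mathbb P$ at a matrix satisfying (15) and (16). We may also assume that $W$ has inner product $o(k)$ with the two fixed matrices $[A_0]$ and $[PTP]$.

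Let $Y'$ be any good Gaussian array, and mark the corresponding matrices with a subscript. By Lemma 1, property 3 and (15), up to an error of at most $C\varepsilon k$,
$$\frac1N\log\ell_{\Theta_{Y'}}(X)=\tfrac12\langle[T]_{Y'},X-[A]\rangle+\frac{m'}4\Big(\frac{\|A+PTP\|_2^2}{K}-\|PTP\|_2^2-\|T\|_2^2\Big).$$
By the Cauchy–Schwarz inequality, the first two terms in the parentheses add up to at most $\|A\|_2^2/(K-1)$.

Write $[T]_{Y'}=\sum zz^{\mathsf T}$, where $z$ runs over the $k_1$ sampled copies of the $z_i$. Then
$$\langle[T]_{Y'},X-[A]\rangle\le m'\sum_{i\le r}(xQ_i-\hat a_iw_i^2)-\sum_zz^{\mathsf T}(x+\varepsilon-X^\sharp)z+C\varepsilon k .$$
Each copy of $z_i$ is a Gaussian vector of covariance $(\hat a_iN)^{-1}$. By property 1, the joint density of the copies on the good set is
$$e^{o(kN)}\prod_{i\le r}(\hat a_iN/2\pi e)^{Nm'/2}.$$

Insert this value and extend the integral to all $z\in\mathbb R^N$. By (16), each column gives $(2\pi/N)^{N/2}\det(x+\varepsilon-X^\sharp)^{-1/2}$. The spectral measure of $X^\sharp$ tends to $\sigma$. Using (1) and $\hat a_iw_i^2=\hat a_iQ_i-1$, we obtain
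$$\log\frac{d\mathbb Q}{d\mathbb P}(X)\le Nm'\Big[\frac{\|A\|_2^2}{4(K-1)}+\sum_{i\le r}I_x(a_i)\Big]+C\varepsilon kN .$$

This bound and (17) hold with $\mathbb Q$-probability tending to one. Adding the cost of $B$ from property 5, the event (17) has probability at least $\exp[-kN(\mathcal C+C\sqrt\varepsilon)]$, where $\mathcal C$ is the value of the configuration in (3).

That value is continuous in $x$. Apply the bound at $x'>x$, let $\varepsilon\to0$, and then let $x'\downarrow x$. This completes the proof of Theorem 1. $\square$

## 6. Evaluating the rate function

We now prove Theorem 2. Constants in this section do not depend on $x$ or on the configuration.

### 6.1. The universal regime

Let $y_1\ge y_2\ge\cdots$ be the eigenvalues of the covariance matrix of $\zeta$, so that those of $F$ are $y_i/x$. By convexity, $\mathcal E$ is at least the relative entropy of the law of $\zeta$.

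Let $\Pi$ be the projection onto the directions with $y_i>3/2$, and let $j$ be its rank. For small $\theta>0$, the Hanson–Wright bound gives $\log\mathbb Ee^{\theta(\xi^{\mathsf T}\Pi\xi-j)}\le C\theta^2j$. The variational formula for entropy then gives $\mathcal E\ge cj$ with $c=c(\mu)>0$.

By Weyl's inequality, $D$ has at most $j+64\|A\|_2^2$ eigenvalues above $7/8$. For $x$ near $2$ we have $\gamma\ge7/8$, so only these eigenvalues lower $I_x(a_i)$, each by at most $I(x)$. Since $I(x)\to0$ as $x\downarrow2$, the first two terms in (3) outweigh this gain. Thus $J=I$ near the edge.

If $K=1$, Gaussian linearisation gives $\mathbb Ee^{\xi^{\mathsf T}S\xi/2}\le\det(1-S)^{-1/2}$ for $0\le S<1$. Hence $\mathcal E\ge\frac12\sum_{y_i>1}(y_i-1-\log y_i)$. Eigenvalues $y\le1$ give no gain, since $1/x<\gamma$. For $y>1$,
$$I(x)-I_x(y/x)\le\frac12\int_{1/x}^{y/x}\Big(x-\frac1u\Big)du=\frac12(y-1-\log y).$$
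So $J=I$ everywhere. The converse follows from (b), because $I(x)\sim x^2/4$.

### 6.2. The far tail

Let $K>1$ and let $x$ be large. Write $J_*$ for the explicit expression in (5). Then $J_*\ge J_K$, and (2) shows that $J_*$ has the expansion in (b). It remains to bound the bracket in (3) from below.

Put $\tau_*=a_*/(K-1)=x/K+O(1/x)$ and
$$\chi(\tau)=\min_{a\ge1}\big[I_x(a)+\tau a/2\big]-(K-1)\tau^2/4 .$$
For $\tau$ near $\tau_*$, the minimiser solves $a+1/a=x-\tau$. It follows that $\chi(\tau_*)=J_*$, that $\chi'(\tau_*)=0$, and that $\chi(\tau_*-\delta)\ge J_*-C\delta^2$ for $0\le\delta\le1$.

Indices with $a_i\le1$ already contribute at least $I_x(1)>J_*$, so we discard them. In the span of the remaining eigenvectors, choose an orthonormal basis $e_i$ with $\langle e_i,Fe_j\rangle=f_i\delta_{ij}$. Let $P$ be conditional expectation given $\omega$, and put $\beta_{ij}=\langle e_i,(1-P)e_j\rangle$. For $\delta_i\in[0,1]$, to be chosen, set
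$$\tau_i=\tau_*-\delta_i,\qquad v_i=\frac1{(K-1)\tau_i^2}.$$
We regard $\tau$ and $v$ as diagonal matrices.

The function $I_x$ is convex on $[1,\infty)$, so $\sum I_x(a_i)\ge\sum I_x(\langle e_i,De_i\rangle)$. Use the definition of $\chi$, complete the square in $A$, and use $\operatorname{Tr}(\tau(1-\beta))^2\le\operatorname{Tr}\tau^2(1-\beta)^2$. The bracket in (3) is then at least
$$\sum_i\big[\chi(\tau_i)-\tau_if_i/2\big]+\mathcal E+\tfrac12\operatorname{Tr}v^{-1}(\beta-\beta^2/2).\tag{18}$$

The last term is at least $\frac12\log\det(1+v^{-1}\beta)$. To see this, put $S=v^{-1/2}\beta v^{-1/2}$. Then $\operatorname{Tr}v^{-1}\beta^2\le v_{\max}\operatorname{Tr}S^2$ and $0\le S\le1/v_{\min}$. On that interval $\log(1+y)\le y-v_{\max}y^2/2$, because $v_{\max}\to0$ and $v_{\max}/v_{\min}\to1$.

Let $z_i=e_i+\sqrt{v_i}\,g_i$, with independent standard Gaussians $g_i$. By the Gaussian channel bound, the mutual information of $z$ and $\zeta$ given $\omega$ is at most $\frac12\log\det(1+v^{-1}\beta)$. Therefore, for any constants $\kappa_i$,
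$$\mathcal E+\tfrac12\log\det(1+v^{-1}\beta)\ge\sum_h\mathbb E\big[\theta_h\zeta_h-\Lambda(\theta_h)\big],\qquad\theta_h=\sum_i\kappa_i\langle\zeta_h,e_i\rangle z_i.\tag{19}$$

The vectors $(\langle\zeta_h,e_i\rangle)_h$ are orthogonal, with squared lengths $xf_i$. Use $\Lambda(t)\le Kt^2/2$ and take $\kappa_i=1/(K(1+v_i))$. Direction $i$ then contributes to (18) at least
$$\chi(\tau_i)+\frac{f_i}2\Big(\frac{x}{K(1+v_i)}-\tau_i\Big)\ge J_*-C\delta_i^2+\frac{f_i}2\Big(\delta_i-\frac Cx\Big).\tag{20}$$
The choice $\delta_i=C/x$ proves (b).

Now assume (4). Since $\Lambda^{(4)}$ is bounded, for all $t$ and all $u\ge0$,
$$\mathbb E\Lambda(t+\sqrt u\,g)\le\Lambda(t)+\Lambda''(t)u/2+Cu^2\le Kt^2/2+u/2+C'u^2 .$$
For the directions with $f_i\le1$, take instead $\kappa_i=1/(K+v_i)$, and apply this inequality to their Gaussian contribution to $\theta_h$. The variances $u_h$ of these contributions are the diagonal entries of a matrix with eigenvalues $\kappa_i^2v_ixf_i$. Hence $\sum_h u_h^2\le Cx^{-2}\sum_{f_i\le1}f_i^2$.

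As a function of $\tau_i$, the quantity $x/(K+v_i)-\tau_i$ vanishes at $\tau_*$ and has derivative $-1+O(x^{-2})$. Such a direction therefore contributes at least
$$J_*-C\delta_i^2+f_i\delta_i/4-Cf_i^2/x^2 .$$
The other directions still obey (20). Take $\delta_i=c\min(f_i,1)$ with a small constant $c$. For large $x$, every direction then contributes at least $J_*$, which proves (5).

Finally, consider the Bernoulli law with $p\neq1/2$. Let $t_1$ be the tilt that turns $p$ into $1-p$, and put $K_1=\Lambda'(t_1)/t_1$. This is the constant of Kearns and Saul [16] displayed in the theorem. The function $\Lambda''$ is symmetric about $t_1/2$, strictly unimodal, and equal to $1$ at $0$ and $t_1$. Hence $K_1>1$.

It follows that $K_1t^2/2-\Lambda(t)$ has nondegenerate double zeros at $0$ and $t_1$, and by Rolle's theorem it has no other zeros. So $K=K_1$. Condition (4) holds because $\Lambda''-1$ vanishes at both zeros. $\square$

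## 7. Comparison with the extreme eigenvalue

We prove Theorem 3. For a unit vector $u$, the negative entries of $uu^{\mathsf T}$ carry at most half of its squared norm. Under the hypothesis, $\mathcal L(\theta uu^{\mathsf T})\le\theta^2(K+1)/8$ for $\theta>0$. Hence
$$\mathbb P(u^{\mathsf T}Xu\ge y)\le e^{-Ny^2/(2(K+1))},\qquad y>0 .$$

By (6) and a net, $\mathbb P(\|X\|>Cx)\le e^{-x^2N}$ for some $C=C(\mu)$. If $\|X\|\le Cx$ and $\lambda_1\ge x$, some point of a fixed $1/x$-net of the sphere has $u^{\mathsf T}Xu\ge x-2C$. The net has at most $(1+2x)^N$ points, which gives the first inequality. The second follows from Theorem 2(b), since $2(K+1)<4K$. $\square$

A tilt of rank one can thus place at most half of its weight on entries of the favourable sign. Lemma 4 shows that a tilt of large rank can place almost all of it there.

## 8. Summary and future work

We have determined the upper large deviations of the $k$-th eigenvalue of real Wigner matrices with bounded entries for $\sqrt N\ll k\ll N$. The rate is Gaussian near the edge. Far from the edge it is governed, up to $O(x^{-2})$, by the single constant $K$.

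For $1\ll k\lesssim\sqrt N$ we have identified the limit only where $J=J_K$, and the two functions can differ. For Bernoulli$(p)$ entries and fixed $x$, one hub with edge density a large multiple of $p$ gives $J(x)=O(p)$ as $p\to0$, whereas $J_K(x)\ge c\,p\log(1/p)$. It would be interesting to know whether the rate really changes at $k\approx\sqrt N$.

We also do not know when the infimum in (3) is attained. Finally, entries with Gaussian tails would require a further term in (3), because the block between hubs would no longer be negligible.

## Appendix A. Proof of Lemma 2

Let $\mathcal W$ be the set of $N\times N$ matrices with $\|W\|_2\le\sqrt k$ and $\sum|W_{ij}|\le k\sqrt N/\varepsilon$. If $\|L\|_2\le\sqrt k$, the excess of $L$ over its clipping at $\varepsilon/\sqrt N$ belongs to $\mathcal W$. Hence
$$d_\varepsilon(L)^2\le\sup_{W\in\mathcal W}\langle W,L\rangle.\tag{A.1}$$

Let $\mathcal G$ consist of the products $WU$ with $W\in\mathcal W$ and $U\in\mathcal V_\delta$, together with the $N\times k$ matrices of Hilbert–Schmidt norm at most $\sqrt k$ that have at most $k/\delta^2$ nonzero rows.

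*The entropy of $\mathcal G$.* Let $G$ be a standard Gaussian $N\times k$ matrix, and let $f(u)$ be the distance from $Gu$ to the cube $[-\delta^{-1/2},\delta^{-1/2}]^N$. Clipping the entries of $GU^{\mathsf T}$ at $\sqrt\delta$ gives
$$\langle WU,G\rangle=\langle W,GU^{\mathsf T}\rangle\le k\sqrt{\delta N}/\varepsilon+k\sup_{|u|=1}f(u).$$

The function $f$ is convex, and the unit ball lies in the convex hull of $5^k$ points of length $2$. At each of these points, $f$ is $2$-Lipschitz in $G$ and has mean at most $C\sqrt{\delta N}$. So $\mathbb E\sup f\le C(\sqrt{\delta N}+\sqrt k)$.

The matrices with few nonzero rows have Gaussian width at most $Ck(\sqrt k+\sqrt{\log N})/\delta$. The width of $\mathcal G$ is therefore at most $k\sqrt N(C\sqrt\delta/\varepsilon+o(1))$. By Sudakov's inequality, for small $\delta$ the set $\mathcal G$ has an $\varepsilon^2\sqrt k/2$-net with at most $e^{\varepsilon^5kN/5}$ points.

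*The projection.* Given $V$, start from $P=0$ and write $V_1=(1-P)V$. If $\langle g,V_1\rangle>\varepsilon^2k$ for some $g\in\mathcal G$, then some net point $g'$ has $\langle g',V_1\rangle>\varepsilon^2k/2$. Adding the columns of $g'$ to the range of $P$ lowers $\|V_1\|_2^2$ by at least $\varepsilon^4k/4$.

The procedure stops after at most $4\varepsilon^{-4}$ steps. It produces at most $e^{\varepsilon kN}$ different projections, each of rank $O(k)$. At the end, $\langle g,V_1\rangle\le\varepsilon^2k$ for every $g\in\mathcal G$.

Write $V_1=V'+V''$, where $V''$ contains the rows longer than $\delta$. Then $V''\in\mathcal G$, so $\|V''\|_2\le\varepsilon\sqrt k$. By (A.1), $d_\varepsilon(V_1U^{\mathsf T})\le\varepsilon\sqrt k$ for all $U\in\mathcal V_\delta$. Both $V\Theta$ and $V'\Theta$ lie in $\mathcal V_\delta$. The lemma now follows from (7) and
$$T-PTP=V_1(V\Theta)^{\mathsf T}+(V\Theta)V_1^{\mathsf T}-V_1(V'\Theta)^{\mathsf T}-V_1(V''\Theta)^{\mathsf T}.\qquad\square$$

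## Appendix B. Proof of Lemma 4

We replicate twice. The first step makes the kernel sparse, and the second equalises its nonzero values. It suffices to obtain the lemma with $C\varepsilon$ in place of $\varepsilon$.

### B.1. Codes

Fix an odd prime $q\ge\varepsilon^{-2}$. A *code* of length $n$ is a random word $y\in\mathbb F_q^n$ whose coordinates are uniform and pairwise independent. The *profile* of two words is the function $d\mapsto\#\{c:y_c-y'_c=d\}$, taken modulo constant functions. The *sum* of independent codes $y$ and $z$ is the code $(y_c+z_{c'})_{c,c'}$. Profiles convolve under sums. We use two examples.

*Hadamard codes.* A generalised Hadamard matrix over $\mathbb F_q$ is a square matrix in which the difference of any two distinct rows, or columns, is equidistributed. Such matrices exist in orders $q$ and $2q$ [17], and hence in all orders $q^a(2q)^b$. The ratios of consecutive orders of this form tend to $1$.

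A uniform row of such a matrix of order $n$, plus a uniform constant, is a code. Two independent words have profile $n\delta_d$, with $d$ uniform, if their rows agree, and profile $0$ otherwise.

*The elliptic code.* Its words are the functions $u\mathsf n+l$ on $\mathbb F_{q^2}$, where $\mathsf n$ is the norm to $\mathbb F_q$, $u\in\mathbb F_q$ is uniform, and $l$ is a uniform affine function. The norm takes the value $0$ once and every other value $q+1$ times.

By completing the square, two independent words have profile $-q\delta_d$ with probability $1-1/q$, profile $q^2\delta_d$ with probability $q^{-3}$, and profile $0$ otherwise. Again $d$ is uniform. The negative case carries a fraction $1-1/q$ of the second moment of the coefficient.

### B.2. Replication by a code

Let $A$ be symmetric on $L^2_0(\Omega)$. Draw a *type* $\omega=(\omega_u)_{u\in\mathbb F_q}$ of independent points of $\Omega$. Then draw a word $y$ from a code of length $n$, which may depend on the type. Use the $nq$ labels $\omega_{y_c+u}$, and let $U$ consist of the arrays indexed by $(c,u)$ that sum to zero over $u$ for each $c$.

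For centred $f$ and $g$, the inner product of $f(\omega_{y_c+u})$ and $g(\omega_{y_{c'}+u'})$ is $\langle f,g\rangle\delta_{uu'}$ if $c=c'$, and $\langle f,g\rangle/q$ otherwise. So this is a replication with $m'/m=1-1/q$. Its kernel is
$$\tilde A=\sum_c\bar A_{y_c-y_c'},\qquad\bar A_d=A_d-\frac1q\sum_{d'}A_{d'},\qquad A_d=\sum_uA(\omega_{u+d},\omega'_u).\tag{B.1}$$
It depends on the words only through their profile. By pairwise independence,
$$\mathbb E[\tilde A^2\mid\omega,\omega']=\frac nq\sum_d\bar A_d^2\le n\sum_{u,u'}A(\omega_u,\omega'_{u'})^2.\tag{B.2}$$

### B.3. Equalising the values

First replicate $A_0$ by a Hadamard code of order $n_1\ge q^4$, and call the result $(\Omega_1,A_1)$. The kernel $A_1$ vanishes unless its two arguments use the same row. Given either argument, this has probability $1/n_1$.

Call two types in $\Omega_1^q$ a *simple pair* if exactly one of the $q^2$ pairs $(\omega_u,\omega'_{u'})$ uses a common row. The two types are then distinct. Let $v$ be the corresponding value of $A_1$.

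By (B.2), in any replication of $A_1$ by a code, the pairs that are not simple carry at most a fraction $2q^3/n_1$ of the squared norm. For a simple pair, $\bar A_d$ equals $v(1-1/q)$ at one value of $d$ and $-v/q$ at the others. The first value carries a fraction $1-1/q$ of $\sum_d\bar A_d^2$.

To each unordered simple pair $p$ with $v\ne0$ we assign an *inner code*. If $v$ has the sign of $\tau$, it is a Hadamard code of order $n_p$. Otherwise it is the sum of such a code and the elliptic code. Choose the orders so that $n_p|v|$, respectively $qn_p|v|$, is within a factor $1\pm\varepsilon$ of a common large number $R$.

Next, build an *outer code* for $p$. Replace each coordinate $y_c$ of the inner word by $y_c$ plus row $j_c$ of a generalised Hadamard matrix of order $n_2$. If the type belongs to $p$, all the $j_c$ equal one uniform index. Otherwise they are independent and uniform. Both choices give a code. The profile of two outer words is as follows.

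- If both types belong to $p$, it is $n_2$ times the inner profile when the two indices agree, and $0$ otherwise.
- In all other cases, it is $n_2\sum_c1_{\{j_c=j'_c\}}\delta_{y_c-y'_c}$, where the indicators are independent with mean $1/n_2$.

Replicate $A_1$ by the sum of all the outer codes, say $h$ of them, and one more Hadamard code of order $n_3$. Condition on a simple pair $p$ with $v\neq0$. Only its own outer code falls under the first case.

The kernel vanishes unless every outer code has a coincidence of indices, and it is bounded by a constant times $n_2^hn_3$. Outcomes with two coincidences in some other outer code therefore carry a fraction $O(1/n_2)$ of (B.2), uniformly in $n_3$. Fix $n_2$ so large that this fraction is at most $\varepsilon^2$.

On the remaining outcomes, the profile is either $0$ or $n_2^hn_3$ times a uniform translate of the inner profile of $p$. By (B.1), all but a fraction $C\varepsilon^2$ of the squared norm of the final kernel is thus carried by a set on which the kernel equals
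$$\operatorname{sign}(\tau)\,Rn_2^hn_3\,(1+\theta),\qquad|\theta|\le C\varepsilon .$$

Let $E$ be the set of all pairs where the kernel has this form. It is symmetric. For large $|\tau|$, choose $n_3$ within a factor $1\pm\varepsilon$ of $|\tau|/(Rn_2^h)$. The composed replication has $m=O(|\tau|)$ and $m'/m=(1-1/q)^2$, as required. $\square$

## References

[1] I. Pérez Castillo, Large deviations of the shifted index number in the Gaussian ensemble, arXiv:1410.4127.

[2] G. Ben Arous, A. Dembo and A. Guionnet, Aging of spherical spin glasses, *Probab. Theory Relat. Fields* **120** (2001).

[3] G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, *Probab. Theory Relat. Fields* **108** (1997).

[4] D. S. Dean and S. N. Majumdar, Large deviations of extreme eigenvalues of random matrices, *Phys. Rev. Lett.* **97** (2006).

[5] A. Guionnet and J. Husson, Large deviations for the largest eigenvalue of Rademacher matrices, arXiv:1810.01188.

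[6] J. Husson and J. Ko, Spherical integrals of sublinear rank, arXiv:2208.03642.

[7] F. Augeri, A. Guionnet and J. Husson, Large deviations for the largest eigenvalue of sub-Gaussian matrices, arXiv:1911.10591.

[8] N. A. Cook, R. Ducatez and A. Guionnet, Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv:2302.14823.

[9] R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, *Geom. Funct. Anal.* **28** (2018).

[10] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* **19** (1999).

[11] M. Maïda, Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles, *Electron. J. Probab.* **12** (2007).

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[13] A. Guionnet and O. Zeitouni, Concentration of the spectral measure for large matrices, *Electron. Commun. Probab.* **5** (2000).

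[14] R. Latała, Some estimates of norms of random matrices, *Proc. Amer. Math. Soc.* **133** (2005).

[15] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, Isotropic local laws for sample covariance and generalized Wigner matrices, *Electron. J. Probab.* **19** (2014).

[16] M. Kearns and L. Saul, Large deviation methods for approximate probabilistic inference, *Proc. 14th Conf. on Uncertainty in Artificial Intelligence* (1998).

[17] A. T. Butson, Generalized Hadamard matrices, *Proc. Amer. Math. Soc.* **13** (1962).
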